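# Does a small vocabulary limit a decoder? Causal masking removes the vocabulary bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

A small vocabulary is thought to waste the width of a Transformer. The theory behind this view, due to Wies, Levine, Jannai and Shashua, bounds the separation rank of unnormalized self-attention without a mask. Their supporting experiments use decoders, which have one. We show that under a causal mask the theoretical bottleneck disappears.

For deep masked networks with at least two heads and six tokens, we determine the log separation rank up to absolute constants through a min-cut formula over the input positions. Between the two halves of the input it is $\Theta(\min\{N\log V,\;L^2d_x^2/H\})$, for length $N$, vocabulary size $V$, depth $L$, width $d_x$ and $H$ heads of dimension $d_x/H$. Moreover, at every depth, six tokens and $\lceil\log_2 d_x\rceil+2$ extra layers match, on long enough inputs, the separation rank attainable with any embedding. With a single head, the bottleneck remains.

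## 1 Introduction

Transformers are applied to alphabets of very different sizes, from a few dozen symbols for proteins to tens of thousands of sub-words for text. Wies et al. (2021) proposed that this difference should govern the shape of the network. Building on Levine et al. (2020), they studied the separation rank of unnormalized self-attention and stated the bound $\tilde O(L\cdot\min\{r,d_x\})$ on its logarithm, where $r\le V$ is the rank of the embedding. They concluded that width beyond $r$ is poorly used, and named this the vocabulary bottleneck.

In the layer they analyze, every position attends to every other. The networks they train are autoregressive decoders, in most experiments with two heads. This raises a question: **does the vocabulary bottleneck hold for causally masked self-attention?** Since a mask only deletes connections, one might expect an upper bound to survive it.

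It does not. Without a mask, all positions see a single second-moment matrix of the embeddings, whose size is set by the embedding rank (see Gai et al., 2026, for the algebra of this model). With a mask, each position sees the moments of its own prefix. We show that two heads can use these running moments to pack many low-dimensional inputs into one high-dimensional vector. In effect, the first layers of a decoder can serve as its tokenizer. Each later layer then keeps an independent summary of the prefix, which makes the log separation rank quadratic in depth.

Masking is known to affect expressivity in other ways. It supplies positional information (Haviv et al., 2022; Kazemnejad et al., 2023), and it makes encoders and decoders incomparable as function classes (Ewer et al., 2024). It also turns linear attention into a recurrent network (Katharopoulos et al., 2020), whose polynomial degree was studied by Cohen-Karlik et al. (2025). For recurrent arithmetic circuits, Levine et al. (2018a) introduced the separation rank between the start and the end of a sequence, and proved that it benefits from depth. To our knowledge, the separation rank of deep masked self-attention has not been determined before, for any embedding.

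Section 2 defines the architecture and section 3 the capacity measure. Section 4 states the results, which are proved in full in the appendix. They have three consequences for the analyzed decoders:

1. The vocabulary determines the input length at which the capacity is reached, but not the capacity itself (section 4.2.1).
2. Depth contributes quadratically, and nothing changes when the width passes the vocabulary size (section 4.2.2).
3. Additional heads keep contributing until $H$ is of order $(d_x/d_a)^2$, where $d_a$ is the head dimension. The customary choice is $H=d_x/d_a$ (section 4.2.3).

## 2 The analyzed decoder architecture

We use the model of Wies et al. (2021), changing only the range of the attention sum.

### 2.1 The input embedding layer

The input at position $i\in[N]$ is a vector $\mathbf x^i\in\mathbb R^V$, embedded as
$$\mathbf y^{0,i}=E\,\mathbf x^i+\mathbf p^i\in\mathbb R^{d_x}.\tag{1}$$
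In a *vocabulary embedding*, $\mathbf x^i$ is the indicator of one of $V$ tokens. In a *convolution embedding*, $\mathbf x^i$ is an arbitrary real vector, namely a flattened patch.

The matrix $E$ has rank at most $r\le\min\{V,d_x\}$. The matrix of positional vectors $\mathbf p^i$ has rank at most $r_e$, and $r_e=0$ is allowed. Each is parametrized as a product of two factors with inner dimension $r$ or $r_e$. "Almost all weights" refers to Lebesgue measure on these factors and on the attention matrices.

### 2.2 The masked self-attention architecture

For $l\in[L]$,
$$\mathbf y^{l,i}=\sum_{h=1}^H W^{\mathrm O,l,h}\sum_{j\le i}\big\langle W^{\mathrm Q,l,h}\mathbf y^{l-1,i},\,W^{\mathrm K,l,h}\mathbf y^{l-1,j}\big\rangle\,W^{\mathrm V,l,h}\mathbf y^{l-1,j},\tag{2}$$
with $W^{\mathrm Q},W^{\mathrm K},W^{\mathrm V},(W^{\mathrm O})^\top\in\mathbb R^{d_a\times d_x}$. The unmasked model sums over all $j\in[N]$. We study one coordinate $y$ of the final vector $\mathbf y^{L,N}$.

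We assume throughout that $Hd_a\ge d_x$. This covers both the usual choice $Hd_a=d_x$ and the enlarged attention of T5 (Raffel et al., 2020). The *state size* of a layer is
$$s:=\min\{Hd_a^2,\;d_x^2\}\ \ge d_x .$$
For the usual choice, $s=d_x^2/H$.

## 3 Measuring dependencies across a partition

Let $P\subseteq[N]$ have complement $Q$. The *separation rank* $\mathrm{sep}(y;P)$ is the least $R$ for which
$$y=\sum_{k=1}^R g_k\big((\mathbf x^i)_{i\in P}\big)\,g'_k\big((\mathbf x^i)_{i\in Q}\big)$$
for some real functions $g_k,g'_k$. The partition is *balanced* if $|P|=N/2$. The *start–end* partition is $P=[N/2]$. Logarithms are to base 3 unless marked otherwise.

The mask makes the order of positions matter, so the answer will depend on how $P$ and $Q$ interleave. Put
$$\mu:=\begin{cases}\log V&\text{for a vocabulary embedding,}\\ (L+1)\,r&\text{for a convolution embedding.}\end{cases}$$
For $S\subseteq[N]$, let $\partial S$ be the set of $i<N$ such that exactly one of $i,i+1$ lies in $S$. Define
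$$\mathrm{cut}(P):=\min_{S\subseteq[N]}\Big(\mu\,|S\triangle P|+L^2s\,|\partial S|\Big).\tag{3}$$
Thus one pays $\mu$ for each position moved to the other side, and $L^2s$ for each boundary that remains. Levine et al. (2018b) gave a min-cut description in the same spirit for convolutional arithmetic circuits.

## 4 The absence of a vocabulary bottleneck

**Theorem 1** (upper bound). *For all weights and every $P$, the masked network satisfies*
$$\log\mathrm{sep}(y;P)\le\mathrm{cut}(P).$$

Call an architecture *admissible* if $H\ge2$ and it has either a vocabulary embedding with $V\ge6$ and $r\ge3$, or a convolution embedding with $r\ge2$. No condition is placed on $r_e$.

**Theorem 2** (lower bound). *There are absolute constants $c,C>0$ with the following property. Consider an admissible masked architecture with $d_x\ge12$, $L\ge C\log d_x$ and $N\ge CL$. In the vocabulary case assume also $L\ge\log V$. Then for almost all weights and every balanced $P$,*
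$$\log\mathrm{sep}(y;P)\ \ge\ c\cdot\min\big\{\mathrm{cut}(P),\,3^{L/10}\big\}.$$

We take $C$ large enough that the hypotheses imply $\mu\le L^2s\le3^{L/10}$.

**Corollary 1.** *Under the hypotheses of theorem 2, for almost all weights the start–end partition has*
$$\log\mathrm{sep}(y;P)=\Theta\big(\min\{\mu N,\;L^2s\}\big).\tag{4}$$
*If $\mu N\le3^{L/10}$, the partition into odd and even positions has $\log\mathrm{sep}(y;P)=\Theta(\mu N)$.*

*Proof.* A set $S$ either has a boundary or is one of $\emptyset,[N]$. Hence every balanced $P$ has $\mathrm{cut}(P)\ge\min\{\mu N/2,L^2s\}$, and the start–end partition attains this value. For the odd–even partition, each pair $\{2j-1,2j\}$ contains a moved position or a boundary, so $\mathrm{cut}(P)=\mu N/2$. ∎

The constants in theorem 2 are not optimized. The next theorem has no hidden constants and holds at every depth.

**Theorem 3** (a larger vocabulary is worth at most logarithmically many layers). *Fix any masked network of depth $L$ with $H\ge2$, with any embedding, weights and even input length. Consider an admissible masked architecture with the same $d_x,H,d_a$ and depth*
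$$L+\lceil\log_2d_x\rceil+2.$$
*For every sufficiently large even input length and almost all weights, its start–end separation rank is at least that of the fixed network.*

Both the mask and the second head are necessary.

**Proposition 1** (where the bottleneck holds). *Let $\rho=r+r_e$.*

*(a) Without the mask, $\log\mathrm{sep}(y;P)\le L\rho^2$ for every $P$.*

*(b) With the mask, if $H=1$ or $\rho=1$, then theorem 1 holds with $s$ replaced by $\rho^2$.*

Part (a) is a weaker form of the bound stated by Wies et al. (2021). Only its independence of the width matters here, and we prove it directly.

### 4.1 Proof sketch

For the upper bound, each layer summarizes a prefix by $s$ numbers. The output is a polynomial of degree at most $3^L$ in these $Ls$ numbers, and such polynomials form a space of dimension $3^{O(L^2s)}$.

For the lower bound we build one network in three stages.

1. **From tokens to numbers.** A few layers give successive tokens geometrically increasing weights. A word of $O(L/\log V)$ tokens then specifies a point on a planar grid. The grid has so many points that, for polynomials of degree $3^L$, it is as good as the whole plane.
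2. **From numbers to vectors.** One layer with two heads merges two vectors in $\mathbb R^k$ into a vector in $\mathbb R^{2k-1}$. About $\log_2d_x$ such layers fill the width.
3. **Using the state of many layers.** A stack of $m$ layers, followed by two readout layers, computes a bilinear form between the two sides. Its rank is $\Omega(ms)$ for each alternation between them. The remaining layers cube it repeatedly.

Three ingredients come from earlier work. Levine et al. (2020) obtained large rank from a power of a bilinear form, and passed from one weight assignment to almost all. Wies et al. (2021) encoded numbers by repeating tokens and summing them. Our first stage replaces their unary code by a positional one, which is what gives the optimal input length.

### 4.2 Implications for architecture design

#### 4.2.1 The vocabulary sets a length scale

By (4), the start–end capacity reaches $\Theta(L^2s)$ once $N$ is of order $L^2s/\log V$, and no sooner. The rank of the vocabulary matrix affects only constants, provided it is at least 3. For a convolution embedding the corresponding length is of order $Ls/r$. In both cases, a poorer embedding is compensated by a longer input.

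Wies et al. (2021) conjectured that length of order $rL/\log r$ suffices for a log separation rank of order $rL$. Under its hypotheses, theorem 2 proves the masked counterpart of this conjecture. It also shows that the growth continues well past $rL$.

#### 4.2.2 Depth versus width

With $Hd_a=d_x$, the attention layers have $\Pi=4Ld_x^2$ parameters. On long inputs, (4) becomes $\Theta(L\Pi/H)$. At a fixed budget and head count this favors depth for every admissible vocabulary, with no transition at $d_x=V$. For six tokens and no positional embedding, the unmasked network has log separation rank $O(L)$ at any width, whereas the masked network with two heads has $\Theta(L^2d_x^2)$.

#### 4.2.3 The number of heads

Fix $d_x$ and $d_a\le d_x$. The state size grows linearly in $H$ up to $H=(d_x/d_a)^2$, and is constant afterwards. Width therefore does limit the benefit of extra heads in a decoder, as Wies et al. (2021) argued for the unmasked model. The limit, however, is reached at the square of their threshold $d_x/d_a$.

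## 5 Discussion

In the analyzed model, the vocabulary bottleneck depends on all positions sharing one summary of the input, or on there being a single head. The separation rank of a multi-head decoder on long inputs is instead governed by the size of its recurrent state.

These results do not dispute the measurements of Wies et al. (2021), and we report no experiments. They show that a width-independent bound on separation rank cannot be transferred to decoders as a general explanation of those measurements. Short contexts, optimization and numerical precision remain possible causes. Like the earlier analyses, ours concerns exact rank and omits softmax and feed-forward layers, and our construction uses a very large dynamic range.

We leave open vocabulary embeddings with $2\le V\le5$ or $r=2$, rank-one embeddings with a positional term, and the regime $\mathrm{cut}(P)>3^{L/10}$.

## A Upper bounds on the separation rank

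### A.1 Preliminaries

**Lemma 1.** *Moving one position to the other side of a partition changes the separation rank by a factor of at most $3^\mu$.*

*Proof.* As a function of $\mathbf x^i$ alone, $y$ lies in a fixed space of dimension $K\le3^\mu$. For a vocabulary embedding, this is the space of all functions on $V$ tokens. For a convolution embedding, it is the space of polynomials of degree at most $3^L$ in $r$ linear forms, of dimension at most $(3^L+1)^r$.

Interpolation in this space gives points $\xi_k$ and functions $\psi_k$ with
$$y=\sum_{k=1}^K\psi_k(\mathbf x^i)\;y|_{\mathbf x^i=\xi_k}.$$
Each restriction has separation rank at most that of $y$, and the factor $\psi_k$ can be attached to either side. ∎

### A.2 Proof of theorem 1

We use the recurrent form of linear attention (Katharopoulos et al., 2020). We then linearize the recurrence by letting it act on polynomials, as in Carleman linearization.

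Define the state $\mathbf s^{l,i}\in\mathbb R^s$ as follows. If $s=d_x^2$, it is $\sum_{j\le i}\mathbf y^{l-1,j}(\mathbf y^{l-1,j})^\top$. Otherwise it is the list of the $H$ matrices
$$\sum_{j\le i}\big(W^{\mathrm V,l,h}\mathbf y^{l-1,j}\big)\big(W^{\mathrm K,l,h}\mathbf y^{l-1,j}\big)^\top .$$
In both cases $\mathbf s^{l,i}-\mathbf s^{l,i-1}$ is quadratic in $\mathbf y^{l-1,i}$, and $\mathbf y^{l,i}$ is bilinear in $\mathbf s^{l,i}$ and $\mathbf y^{l-1,i}$.

Fix $\mathbf x^i$, and regard the entries of $\mathbf s^{l,i-1}$ as variables of weight $2\cdot3^{l-1}$. By induction on $l$, the entries of $\mathbf s^{l,i}$ have weighted degree at most $2\cdot3^{l-1}$, and those of $\mathbf y^{l,i}$ have weighted degree at most $3^l$.

Let $\mathcal F$ be the space of polynomials in the $Ls$ state variables of weighted degree at most $3^L$. In $\mathcal F$, a variable of layer $l$ has exponent less than $3^{L-l+1}$. Therefore
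$$\log\dim\mathcal F\le s\sum_{l=1}^L(L-l+1)\le L^2s .$$

By the degree bounds, composition with the state update at position $i$ is a linear operator $\mathcal T_i:\mathcal F\to\mathcal F$ that depends only on $\mathbf x^i$. As a function of the state at position $N-1$, the output is an element $f_N\in\mathcal F$ that depends only on $\mathbf x^N$. The initial state is zero, so
$$y=(\mathcal T_1\mathcal T_2\cdots\mathcal T_{N-1}f_N)(0).$$

Given $S$, expand this product in a basis of $\mathcal F$ at each point of $\partial S$. This writes $y$ as a sum of $(\dim\mathcal F)^{|\partial S|}$ products, in which every factor depends on positions of one side only. Hence $\log\mathrm{sep}(y;S)\le L^2s|\partial S|$. Apply lemma 1 to each position of $S\triangle P$, and minimize over $S$. ∎

### A.3 Proof of proposition 1

(a) Write $\mathbf y^{0,j}=E_0\mathbf u_j$, where $\mathbf u_j\in\mathbb R^\rho$ depends only on $j$ and $\mathbf x^j$. Let $G=\sum_j\mathbf u_j\mathbf u_j^\top$. Without the mask, $\mathbf y^{l,j}=E_l\mathbf u_j$, where
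$$E_l=\sum_hW^{\mathrm O,l,h}W^{\mathrm V,l,h}E_{l-1}\,G\,E_{l-1}^\top(W^{\mathrm K,l,h})^\top W^{\mathrm Q,l,h}E_{l-1}.$$
Thus $E_L$ is a polynomial in $G$ of degree at most $(3^L-1)/2$. By symmetry assume $N\in Q$. Split $G=G_P+G_Q$ according to the sides, and expand $y$ in monomials in the entries of $G_P$. There are at most $3^{L\rho^2}$ of them, and their coefficients depend only on the inputs in $Q$.

(b) We claim that the inputs of each layer lie in a fixed subspace of dimension at most $\rho$. If $H=1$, inputs in a subspace $U$ give outputs in $W^{\mathrm O}W^{\mathrm V}U$. If $\rho=1$, inputs $\lambda_j\mathbf u$ give outputs $\big(\lambda_i\sum_{j\le i}\lambda_j^2\big)\mathbf u'$ for a fixed $\mathbf u'$. This proves the claim. Now repeat the proof of theorem 1, taking as state the second-moment matrix in a basis of that subspace. ∎

## B Lower bounds on the separation rank

### B.1 Preliminaries

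Call a set $X\subseteq\mathbb R^k$ *$D$-determining* if no nonzero polynomial of degree at most $D$ vanishes on it. Equivalently, the vectors $\mathbf m(\xi)$, $\xi\in X$, span their ambient space, where $\mathbf m$ lists the monomials of degree at most $D$.

Sets with nonempty interior are $D$-determining, as are sets of more than $D$ points in $\mathbb R$. The property is preserved by Cartesian products, by invertible affine maps, and by small perturbations of a finite set.

**Claim 1.** *Let $F(\xi,\eta)$ be a function, with separation rank taken between $\xi$ and $\eta$.*

*(a) Its separation rank is the supremum of the ranks of the finite matrices $[F(\xi_a,\eta_b)]_{a,b}$.*

*(b) Substitutions $\xi=\xi(\xi')$, $\eta=\eta(\eta')$ do not increase it. If $F$ is a polynomial, this also holds for complex-valued substitutions whose result is real.*

*(c) If $F$ is a polynomial of degree at most $D$, then restricting $\xi$ and $\eta$ to $D$-determining sets preserves it.*

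*(d) A lower bound on the separation rank that holds for one assignment of a network's weights holds for almost all.*

*Proof.* Both quantities in (a) equal the dimension of the span of the functions $F(\xi,\cdot)$. The first assertion of (b) follows from the definition.

A polynomial can be written as $F=\mathbf m(\xi)^\top\mathcal C\,\mathbf m(\eta)$. Its evaluation matrices, even at complex points, have rank at most $\operatorname{rank}\mathcal C$, and this rank is attained on determining sets. This proves (b) and (c).

For (d), choose a nonzero minor as in (a). It is a nonzero polynomial in the weights, so it vanishes only on a null set. ∎

All constructions set $\mathbf p^i=0$, and rely on two observations.

*Zero vectors can be deleted.* By (2), a zero vector remains zero in all later layers and affects no other position.

*Heads can be combined.* A map $\sum_{j\le i}\langle\mathbf q_i,\mathbf k_j\rangle\mathbf v_j$ with key dimension $e$ and value dimension $w$ is computed by $\lceil e/d_a\rceil\lceil w/d_a\rceil$ heads. To see this, split the keys and the values into blocks of size at most $d_a$, and use one head for each pair of blocks.

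From now on $H\ge2$, and we put
$$A=\lceil H/2\rceil d_a,\qquad B=\lfloor H/2\rfloor d_a\ \ge\ d_x/3 .$$

Consider $2\kappa$ consecutive *runs* of $n$ positions each. The odd runs form one side of a partition and the even runs form the other. Let $R_\kappa(\ell,k,n)$ be the largest separation rank attained on this partition by a stack of $\ell$ layers (2), when its inputs are free vectors in $\mathbb R^k\subseteq\mathbb R^{d_x}$. This quantity is nondecreasing in $k$ and $n$.

### B.2 High-dimensional inputs

**Lemma 2.** *Let $m\ge1$, $\ell\ge0$ and $1\le e\le v\le d_x/12$ be integers, with $e=1$ or $16ev\le s$. Put $K=\kappa mev$. Then*
$$R_\kappa(m+2+\ell,\;4v,\;2me+1)\ \ge\ \binom{K-1+3^\ell}{K-1}.$$

*Proof.* Let $u=me$, $n=2u+1$ and $N'=2\kappa n$. At position $i$ we feed
$$(\mathbf k_i,\mathbf x_i,\mathbf x'_i,\omega_i)\in\mathbb R^e\times\mathbb R^v\times\mathbb R^v\times\mathbb R,$$
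which has at most $4v$ coordinates. Here $\mathbf k_i$ is the standard basis vector indexed by $i\bmod e$, and $\omega_i$ is the indicator of $i=N'$. The vectors $\mathbf x_i,\mathbf x'_i$ are the variables.

*The first $m$ layers.* Each of these layers uses the $\mathbf k$-part as both query and key, and the entire vector as value. This takes at most $\lceil e/d_a\rceil\lceil4v/d_a\rceil$ heads. If $e\le d_a$, that number is at most $\lfloor H/2\rfloor$, because $4v\le B$. If $e>d_a$, it is at most $16ev/d_a^2\le H$.

By induction, the key at position $i$ is always $c_i$ times its initial value, where $c_i>0$ does not depend on the variables. Indeed, one layer replaces $c_i$ by $c_i\sum c_j^2$, with the sum over $j\le i$, $j\equiv i\pmod e$.

View each coordinate as a column indexed by position. A layer then multiplies every column by $\operatorname{diag}(c)\,\Sigma_e\operatorname{diag}(c)$, where
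$$(\Sigma_e)_{ij}=\mathbf 1\big[\,j\le i,\ \ j\equiv i\ (\mathrm{mod}\ e)\,\big].$$
Let $M$ be the product of these $m$ lower triangular matrices. The matrix $\Sigma_e^{-1}$ has $1$ on the diagonal, $-1$ on the $e$-th subdiagonal, and zeros elsewhere. It follows that
$$(M^{-1})_{ij}=0\ \text{ unless }\ 0\le i-j\le u,\qquad (M^{-1})_{j+u,\,j}\ne0\ \text{ for all }j\le N'-u.\tag{5}$$

After these layers, the variable parts are $\mathbf z=M\mathbf x$ and $\mathbf z'=M\mathbf x'$. The column $\omega$ is a positive multiple of its initial value. The current $c_i$ is available as a linear feature, being the sum of the key coordinates.

*Two readout layers.* Layer $m+1$ computes
$$g_i=\sum_{j\le i}\langle\mathbf z_i,\mathbf z'_j\rangle\,c_j,\qquad(\tilde c_i,\tilde\omega_i)=c_i\sum_{j\le i}c_j\,(c_j,\omega_j).$$
Each of these two maps takes at most $\lfloor H/2\rfloor$ heads. All $\tilde c_i$ are positive, and $\tilde\omega$ is a positive multiple of the indicator of $N'$.

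Layer $m+2$ computes $f_i=\tilde\omega_i\sum_{j\le i}\tilde c_jg_j$. This vanishes for $i<N'$, and
$$f_{N'}=\tilde\omega_{N'}\sum_i\big\langle(M\mathbf x)_i,(M'\mathbf x')_i\big\rangle,\qquad M'=\operatorname{diag}(\tilde c)\,\Sigma_1\operatorname{diag}(c)\,M .$$
The matrix $M'^{-1}$ is lower triangular and vanishes below its $(u+1)$-th subdiagonal.

*Choosing the variables.* Let $I_\lambda$ be the last $u$ positions of run $2\lambda-1$, and $J_\lambda$ the first $u$ positions of run $2\lambda$. Put $I=\bigcup_\lambda I_\lambda$ and $J=\bigcup_\lambda J_\lambda$.

Let $\mathbf x$ be free on $I$ and zero elsewhere. Let $\mathbf x'=M'^{-1}\boldsymbol\eta$, where $\boldsymbol\eta$ is free on $J$ and zero elsewhere. Since $n=2u+1$, the support of $\mathbf x'$ lies within the even runs. This substitution therefore respects the partition, and it gives
$$f_{N'}=\tilde\omega_{N'}\sum_{i\in J,\ j\in I}M_{ij}\,\langle\mathbf x_j,\boldsymbol\eta_i\rangle .$$
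The submatrix $M_{J,I}$ is block lower triangular. Its diagonal blocks $M_{J_\lambda,I_\lambda}$ are invertible, by (5) and lemma 5 below. So $f_{N'}$ is a nondegenerate bilinear form with $\kappa uv=K$ variables on each side. After a linear change of variables on one side, it equals $\sum_{a=1}^K\xi_a\eta_a$.

*The last $\ell$ layers.* Each computes $f_i\sum_{j\le i}f_j^2$, which cubes $f_{N'}$ and leaves the other positions at zero. The output is $(\sum_a\xi_a\eta_a)^{3^\ell}$. By the multinomial theorem its coefficient matrix is diagonal, with one nonzero entry for each monomial of degree $3^\ell$ in $K$ variables. Claim 1(b) completes the proof. ∎

### B.3 Convolution based embedding

The next lemma trades input dimension for length, at the price of one layer. For $2\le k\le d_x$, put
$$\phi(k)=\min\big\{d_x,\ \min\{k,A\}+\min\{k-1,B\}\big\}.$$

**Lemma 3.** $R_\kappa(\ell+1,\,k,\,2n+2)\ \ge\ R_\kappa(\ell,\,\phi(k),\,n)$.

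*Proof.* Write an input as $(a,\mathbf u)\in\mathbb R\times\mathbb R^{k-1}$, and let $\mathbf u[1]$ be the first coordinate of $\mathbf u$. Consider the map whose output at position $i$ is $a_i\Gamma_i$, where
$$\Gamma_i=\sum_{j\le i}\big(a_j^2,\ \ a_j\mathbf u_j,\ \ \mathbf u_j[1]\,\mathbf u_j\big)\in\mathbb R^{2k-1}.$$
Its first $k$ coordinates have query $a$, key $a$ and value $(a,\mathbf u)$. Its last $k-1$ coordinates have query $a$, key $\mathbf u[1]$ and value $\mathbf u$. Giving $\lceil H/2\rceil$ heads to the first group and $\lfloor H/2\rfloor$ to the second, one layer computes $\phi(k)$ of these coordinates.

Follow this layer by a stack $F$ that attains $R_\kappa(\ell,\phi(k),n)$. We regard $F$ as a polynomial in vectors of $\mathbb R^{2k-1}$ that ignores the omitted coordinates.

*Filling a run.* Suppose that $\Gamma=0$ when a run begins. Feed $n$ consecutive pairs
$$(0,\mathbf u'_j),\ (a_j,\mathbf u_j),\qquad j=1,\dots,n,$$
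where all coordinates of $a_j,\mathbf u_j,\mathbf u'_j$ are positive. The first member of each pair has output zero. The second has output
$$\mathbf o_j=a_j\sum_{j'\le j}\big(a_{j'}^2,\ \ a_{j'}\mathbf u_{j'},\ \ \mathbf u_{j'}[1]\,\mathbf u_{j'}+\mathbf u'_{j'}[1]\,\mathbf u'_{j'}\big).$$
Order the parameters as $a_1,\mathbf u_1,\mathbf u'_1,a_2,\dots$. The Jacobian of the map to $(\mathbf o_1,\dots,\mathbf o_n)$ is then block triangular, with diagonal blocks
$$3a_j^2+\sum_{j'<j}a_{j'}^2,\qquad a_j^2\,\mathrm{Id},\qquad a_j\big(\mathbf u'_j[1]\,\mathrm{Id}+\mathbf u'_j\,(1,0,\dots,0)\big).$$
The last block has determinant $2(a_j\mathbf u'_j[1])^{k-1}$, so all three are invertible. The attainable sequences $(\mathbf o_1,\dots,\mathbf o_n)$ therefore form a nonempty open set.

*Clearing the state.* Let $\Gamma=(\gamma,\mathbf g,\mathbf g')$ after the $n$ pairs, and put $\mathbf h=\mathbf g'-\mathbf g[1]\,\mathbf g/\gamma$. We have $\gamma>0$, and the Cauchy–Schwarz inequality gives $\mathbf h[1]\ge\sum_j\mathbf u'_j[1]^2>0$. Append the two complex inputs
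$$\sqrt{-1}\,\Big(0,\ \mathbf h/\sqrt{\mathbf h[1]}\Big),\qquad\sqrt{-1}\,\Big(\sqrt\gamma,\ \mathbf g/\sqrt\gamma\Big).$$
They add $(0,\mathbf 0,-\mathbf h)$ and $(-\gamma,-\mathbf g,-\mathbf g[1]\mathbf g/\gamma)$ to $\Gamma$, which returns it to zero. Both have output zero, the first because its query vanishes and the second because $\Gamma$ does. They depend only on the parameters of their own run.

Treat every run in this way, except that the last run begins with two zero vectors and is not cleared. This substitution respects the partition. After deleting zero vectors, the network's output is $F$ evaluated on the $\mathbf o_j$, and those of each side range over a nonempty open set. By claim 1(c), the resulting function has the separation rank of $F$. By claim 1(b), the network on real inputs has at least that separation rank. ∎

Considering separately $k\le B$ and $k>B$ gives $\phi(k)\ge\min\{d_x,2B,2k-1\}$. Iterating lemma 3, we obtain for all $t\ge0$
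$$R_\kappa\big(\ell+t,\ k,\ 2^t(n+2)-2\big)\ge R_\kappa\big(\ell,\phi^t(k),n\big),\qquad\phi^t(k)\ge\min\{d_x,\ 2B,\ 2^t(k-1)+1\}.\tag{6}$$
A convolution embedding of rank $r$ supplies free inputs in $\mathbb R^r$, so (6) applies to it directly.

### B.4 Vocabulary based embedding

We now obtain the effect of free inputs in $\mathbb R^2$ from a finite vocabulary.

**Lemma 4.** *Let $V\ge6$, $r\ge3$ and $q=\lfloor V/2\rfloor-1$. Let $b\ge1$ and $t\ge0$ be integers, and put $Z=4\kappa b(n+1)$. Suppose that one of the following holds:*

*(i) $t=0$ and $b\ge3^\ell$;*

*(ii) $q^b>3^\ell$ and $3^{t-1}\ge Z\log_2q$.*

*Then some network with a vocabulary embedding and depth $t+1+\ell$, on $2\kappa$ runs of length $(2b+1)(n+1)$, has separation rank at least $R_\kappa(\ell,2,n)$. One of its tokens is embedded as zero.*

*Proof.* Use three coordinates $(a,\beta,\sigma)$ and a small $\varepsilon>0$. The following $2q+2\le V$ tokens are needed:

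- a blank $(0,0,0)$;
- a separator $(0,0,1)$;
- digits of the first kind, $(1,\ \varepsilon k,\ 0)$ for $0\le k<q$;
- digits of the second kind, $(1,\ 1+\varepsilon k,\ 0)$ for $0\le k<q$.

A *word* consists of $b$ digits of the first kind, $b$ digits of the second kind, and a separator. Fill each run with $n+1$ words, so that there are $Z$ digits in total.

*Weighting the digits.* Each of the first $t$ layers applies
$$(a_i,\beta_i,\sigma_i)\mapsto\Big(a_i\sum_{j\le i}a_j^2,\ \ \beta_i\sum_{j\le i}a_j^2,\ \ \sigma_i\sum_{j\le i}\sigma_j^2\Big).$$
If $H\ge3$, use three scalar heads. If $H=2$, then $d_a\ge2$, because $2d_a\ge d_x\ge3$. Since $a_j\sigma_j=0$ for all $j$, a single head with query, key and value $(a,\sigma)$ then computes the first and third coordinates. The other head computes the second.

After these layers, the $j$-th digit has been multiplied by a factor $\alpha_j>0$, and each separator by a positive factor. None of these factors depends on $\varepsilon$ or on the digit values.

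Suppose that $\alpha_{j+1}\ge\theta\alpha_j$ for all $j<Z$ before some layer. Then
$$\sum_{j'\le j+1}\alpha_{j'}^2\ \ge\ \sum_{j'\le j}\alpha_{j'+1}^2\ \ge\ \theta^2\sum_{j'\le j}\alpha_{j'}^2,$$
so the same inequality holds with $\theta^3$ after that layer. After the first layer $\alpha_j=j$, so we may start from $\theta=1+1/Z\ge2^{1/Z}$. In case (ii) we thus end with $\alpha_{j+1}\ge q\alpha_j$.

Consider the sums $\sum_j\alpha_j^2k_j$ over $b$ consecutive digits, with $0\le k_j<q$. In case (ii), all $q^b$ sums are distinct. In case (i), every $\alpha_j$ equals 1 and there are at least $b+1$ distinct sums. In both cases there are more than $3^\ell$ values.

*Reading the words.* Layer $t+1$ has query $\sigma$, key $\beta$ and value $(a,\beta)$, and needs at most two heads. Its output at every digit is zero. At the $\lambda$-th separator its output is a fixed positive multiple of $\mathbf z_1+\dots+\mathbf z_\lambda$, where
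$$\mathbf z_\lambda=\sum_{j\in\text{word }\lambda}\alpha_j^2\,(\beta_j,\beta_j^2)$$
and $\beta_j$ denotes the original second coordinate of digit $j$.

Let $\tau$ and $\tau'$ be the sums $\sum\alpha_j^2k_j$ over the word's digits of the first and second kind. Then
$$\mathbf z_\lambda=\text{const}+\varepsilon\big(\tau\,(1,0)+\tau'\,(1,2)\big)+O(\varepsilon^2).$$
The pairs $(\tau,\tau')$ form a grid with more than $3^\ell$ values in each direction. For small $\varepsilon$, the set of values of each $\mathbf z_\lambda$ is therefore $3^\ell$-determining.

*Passing to free inputs.* Append a stack that attains $R_\kappa(\ell,2,n)$. The output is a polynomial of degree at most $3^\ell$ in the $\mathbf z_\lambda$. These vary independently, and each belongs to one side. By claim 1(c), the separation rank is unchanged if they range freely over $\mathbb R^2$.

In every run except the last, choose them so that the first $n$ separator outputs are arbitrary and the total over the run is zero. In the last run, make the first output zero and the other $n$ arbitrary. These substitutions act within runs. After deleting zero vectors, the stack receives $2\kappa$ runs of $n$ free vectors, and claim 1(b) applies. ∎

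### B.5 Proofs of theorems 2 and 3

**Proof of theorem 2.** There are finitely many partitions. By claim 1(d), it suffices to find one weight assignment for a given balanced $P$. We take $C$ sufficiently large throughout.

*Step 1: choosing the runs.* Put
$$T=\min\big\{N/2,\ \lfloor L^2s/\mu\rfloor\big\}.$$
In the vocabulary case $1\le\mu\le L$, and in the convolution case $1\le\mu\le2Ls$. Together with $L\ge C$ and $N\ge CL$, this gives
$$T\ge C/4,\qquad CL/2\ \le\ \mu T\ \le\ L^2s\ \le\ 3^{L/10}.\tag{7}$$
Also, either $T=N/2$ or $L^2s\le2\mu T$. Lemma 6 below provides $2\kappa$ successive sets of $\lfloor T/2\rfloor$ positions, lying alternately in the two sides, with $8\kappa\mu T\ge\mathrm{cut}(P)$. If $\kappa\mu T>3^{L/10}$, reduce $\kappa$ to $\lfloor3^{L/10}/(\mu T)\rfloor\ge1$. In either case,
$$\tfrac18\min\{\mathrm{cut}(P),3^{L/10}\}\ \le\ \kappa\mu T\ \le\ 3^{L/10}.\tag{8}$$

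We will construct a network on $2\kappa$ runs of length at most $T/2$. Place its inputs in these sets, except that the very last input goes to position $N$. Fill all other positions with zero vectors. Position $N$ may belong to the wrong side. By lemma 1, this costs at most $\mu$ in the log separation rank.

*Step 2: choosing $m,e,v$.* Let $k=2$ in the vocabulary case and $k=r$ in the convolution case. Put $\nu=\mu T/L$. By (7), $Ck/4\le\nu\le Ls$.

Start from $(m,e,v)=(1,1,\lceil k/24\rceil)$, and increase one entry at a time in unit steps:

- first $v$, up to $v^*=\lfloor d_x/12\rfloor\ge d_x/24$;
- then $e$, up to $e^*=\min\{v^*,\max\{1,\lfloor s/(16v^*)\rfloor\}\}$;
- then $m$, up to $\lfloor L/10\rfloor\ge L/20$.

Every triple in this chain satisfies the hypotheses of lemma 2, and each step at most doubles $mev$. The first product is at most $k\le\nu/1440$. Since $e^*v^*\ge\min\{(v^*)^2,s/32\}\ge s/576$, the last product is at least $Ls/11520$. Hence some triple satisfies
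$$\nu/11520\ \le\ mev\ \le\ \nu/1440.\tag{9}$$

*Step 3: checking the length.* Let $t\ge0$ be minimal with $2^t(k-1)+1\ge4v$. Minimality and $v\ge k/24$ give $2^t\le24v/k\le d_x$. Since $4v\le\min\{d_x,B\}$, (6) gives $\phi^t(k)\ge4v$. With $t$ more layers, the bound of lemma 2 is therefore attained on free inputs in $\mathbb R^k$, with run length $n'$ satisfying
$$n'+2=2^t(2me+3)\le120\,mev/k .$$

In the convolution case $\nu\le2rT$, so (9) gives $n'\le T/2$.

In the vocabulary case, apply lemma 4(ii) with $b=\lfloor L/\log q\rfloor+1$, so that $q^b>3^L$. As $q^3\ge V$ and $\mu\le L$, we have $b\le4L/\mu$. The run length is
$$(2b+1)(n'+1)\le720\,mev\,L/\mu\le T/2 .$$
In particular $Z\le\kappa T$, and so $Z\log_2q\le2\kappa\mu T\le2\cdot3^{L/10}$. Thus $\lceil L/10\rceil+2$ weighting layers suffice.

*Step 4: checking the depth.* The layers other than the $\ell$ cubing layers number at most
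$$\big(\lceil L/10\rceil+3\big)+t+(m+2)\ \le\ L/5+\log_2d_x+6\ \le\ L/2 .$$
Use all remaining layers for cubing, so that $\ell\ge L/2$. By (8) and (9), $K=\kappa mev\le3^{L/10}$. Lemma 2 and the inequality $\binom{K-1+3^\ell}{K-1}\ge(3^\ell/K)^{K-1}$ now yield
$$\log\mathrm{sep}(y;P)\ \ge\ \tfrac25L(K-1)-\mu\ \ge\ \frac{\kappa\mu T}{28800}-L-\mu .$$
By (7), $L+\mu\le6\mu T/C$. For large $C$ the right side is therefore at least $\kappa\mu T/57600$, and (8) completes the proof. ∎

**Proof of theorem 3.** Let the fixed network have length $2n$. Its embedding acts on each position separately, so its start–end separation rank is at most $R_1(L,d_x,n)$.

We claim that $\phi(k)=d_x$ whenever $k\ge\min\{d_x,2B\}$. If $2B\ge d_x$, this follows from $\phi(k)\ge\min\{d_x,2B,2k-1\}$. Otherwise $H$ is odd, and $B<A\le2B\le k$. Then $\phi(k)=\min\{d_x,A+B\}=d_x$, as claimed.

Put $t_0=\lceil\log_2d_x\rceil+1$. By the claim and (6), $\phi^t(2)=d_x$ for every $t\ge t_0$. For such $t$,
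$$R_1\big(L+t,\ 2,\ 2^t(n+2)-2\big)\ge R_1(L,d_x,n).$$
For a convolution embedding, take $t=t_0+1$. For a vocabulary embedding, take $t=t_0$ and add one layer by lemma 4(i). Both choices give depth $L+\lceil\log_2d_x\rceil+2$. Any greater even length is reached by placing zero vectors at the start of each half. Claim 1(d) extends the bound to almost all weights. ∎

### B.6 Technical lemmas

The first lemma is an instance of the classical relation between banded matrices and the off-diagonal blocks of their inverses.

**Lemma 5.** *Let $M$ be an invertible matrix satisfying (5). Let $I=\{i_0-u+1,\dots,i_0\}$ and $J=\{i_0+1,\dots,i_0+u\}$ be sets of its indices. Then $M_{J,I}$ is invertible.*

*Proof.* Let $x$ be supported on $I$, and suppose that $z=Mx$ vanishes on $J$. Assume that $z$ does not vanish on $I$, and let $j\in I$ be maximal with $z_j\ne0$. Then $z$ vanishes at $j+1,\dots,j+u$, so (5) gives
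$$x_{j+u}=(M^{-1})_{j+u,\,j}\,z_j\ne0 .$$
This is impossible, since $j+u\in J$. Hence $M_{I,I}\,x_I=z_I=0$. The matrix $M_{I,I}$ is triangular with nonzero diagonal, so $x=0$. ∎

**Lemma 6.** *Let $P$ be balanced and let $2\le T\le N/2$ be an integer. Assume that $T=N/2$ or $L^2s\le2\mu T$. Then for some $\kappa\ge1$ with $8\kappa\mu T\ge\mathrm{cut}(P)$, there are $2\kappa$ sets of $\lfloor T/2\rfloor$ positions, each entirely preceding the next, that lie alternately in the two sides.*

*Proof.* Scan $[N]$ from left to right, and close a segment as soon as it contains at least $T$ positions of each side. This gives $g\ge1$ closed segments and possibly a remainder. In each of these pieces, the minority side has at most $T$ positions.

Let $S$ be the union of the pieces in which $P$ has the majority. If $L^2s\le2\mu T$, then
$$\mathrm{cut}(P)\le(g+1)\mu T+gL^2s\le4g\mu T .$$
If $T=N/2$, the choice $S=\emptyset$ gives $\mathrm{cut}(P)\le\mu T\le4g\mu T$.

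In a closed segment, consider the side that first accumulates $\lfloor T/2\rfloor$ positions. At least $\lfloor T/2\rfloor$ positions of the other side follow them within the segment. The same side comes first in at least $\kappa=\lceil g/2\rceil$ segments, and these segments supply the required sets. ∎
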